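# Approximating Contribution in Misinformation Mitigation without Timestamps Is Equivalent to Inverting Circuits on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pays influencers to counter misinformation must decide afterwards whom to credit. Under the competitive independent cascade model, Wang et al. showed how to estimate each influencer's expected Shapley contribution from the final status and the exact activation time of every user. We determine what can be done from the statuses alone, when the network is arbitrary and the observation is generated by the model itself. We prove that contributions can be approximated in polynomial time if and only if every Boolean circuit can be inverted on average, that is, if and only if auxiliary-input one-way functions do not exist. This equivalence uses the node-specific tie-breaking that the model permits. It holds even for additive error $n^{1-\gamma}$ on $n$ users, for any fixed $\gamma>0$, and even on acyclic or undirected networks in which every activation time is known in advance to within one round. When all users break ties with the same positive probability, for example by a fair coin, we prove hardness assuming that learning parity with noise is hard. This second result covers acyclic networks whose cascades end within 11 rounds. It also covers acyclic networks with only two influencers, where the trivial error $n/2$ cannot be improved by any constant factor. The proofs show that two competing cascades can carry out a secure computation, whose statuses publish the output of a circuit and hide everything else about its input.

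**CCS Concepts:** Theory of computation → Social networks; Cryptographic primitives.

**Additional Key Words and Phrases:** Misinformation Mitigation; Posterior Inference; Average-Case Complexity

## 1 Introduction

Online social networks often answer misinformation by recruiting influencers to spread a correction [2]. Wang et al. [1] recently asked how these influencers should be paid. They define each influencer's *mitigation contribution* in a cascade and identify it with a Shapley value. The cascade itself is private, so their *mitigation contribution allocation* (MCA) problem asks for the expected contribution given what the platform can see.

Their motivation is that a user's status, namely whether she shares the truth, the misinformation or neither, is publicly visible. Their formal observation contains more: it gives the exact round in which every user was activated. These timestamps split the posterior distribution into independent choices at the nodes, which is why their sampler works. Real posting times, however, need not correspond to rounds of the model. It is therefore natural to ask whether the statuses suffice.

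There are two reasons to hope that they do. First, with a single campaign, timestamps are unnecessary. The posterior is then a random subgraph conditioned on every active node being reachable from the seeds, and it can be sampled in polynomial time [5, 6]. Second, a platform only meets observations that the diffusion actually produces. Worst-case hardness results for snapshot problems [7, 8] say nothing about such *typical* observations.

We show that with two campaigns the statuses do not suffice, unless one-way functions do not exist. Typical-case MCA from statuses is as hard as Bayesian inference for an arbitrary efficiently samplable distribution.

**Challenges.** To prove hardness on typical observations, we must make the diffusion generate hard instances by itself. Two features of the model stand in the way.

- *Challenge I: Computing in public.* The status of every node is observed, so an ordinary simulation of a circuit exposes all its wires. Only activation times are hidden. They are shortest-path distances, which can compute an OR of hidden events but offer no evident AND or XOR of them.
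- *Challenge II: Computing without negation.* An earlier arrival of the truth can only help the truth. Yet a secure protocol must choose its next step from both the positive and the negative outcomes of earlier steps.

**Our solution.** We store each gate of a circuit in a small hidden *register*, represented by which one of many nodes is activated early. Races between the campaigns compare secret shares held in adjacent registers. Each comparison exposes its shares with probability one half, so logarithmically many shares protect a wire (Lemma 3.2). Tie-breaking then evaluates a monotone control circuit on the public outcomes. We obtain negations by conditioning on two Hamming weights, an event of inverse polynomial probability. For circuits of XOR gates, races between a truth register and a misinformation register remove the need for a control circuit (Lemma 3.4).

**Contributions.** Throughout, $\gamma>0$ is a small constant, and a saved user is worth one unit of credit.

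- We compile any circuit into a network whose statuses, conditioned on a visible event of inverse polynomial probability, reveal essentially only the circuit's output. A hidden input bit decides which influencer earns the credit (Theorem 3.5).
- We prove that typical-case MCA from statuses, with node-specific tie-breaking, is solvable in polynomial time if and only if circuits can be inverted on average. Error $n^{1-\gamma}$ is as hard to achieve as error $\epsilon$, even when only one bit of each timestamp is unknown (Theorem 4.4).
- For a common tie-breaking probability $p_T>0$, we prove hardness on acyclic networks under the learning parity with noise (LPN) assumption. Error $n^{1-\gamma}$ is unattainable on cascades of 11 rounds, and error $(1/2-\gamma)n$ is unattainable with two influencers (Theorem 4.5).

**Roadmap.** Section 2 defines the problem. Section 3 builds the networks, and Section 4 derives the complexity results. Sections 5 and 6 discuss related work and open questions.

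Table 1. Frequently used notations

| Notation | Description |
|---|---|
| $S_M,\ S_T$ | the misinformation and truth seed sets |
| $\sigma_\omega(s)$ | the contribution of seed $s$ in cascade $\omega$ |
| $\mathcal O$ | the final statuses of all nodes |
| $\mu_s(\mathcal O)$ | the expectation of $\sigma_\omega(s)$ given $\mathcal O$ |
| $\beta_C(y)$ | the probability that $x_1=1$ given $C(x)=y$ |
| $\lambda,\ D,\ k$ | shares per wire, values per register, trials per register |

## 2 Preliminaries

### 2.1 Competitive Information Diffusion

We use the competitive independent cascade model as formulated in [1]. A *network* consists of a directed graph on $n$ nodes, disjoint seed sets $S_M$ and $S_T$, a rational probability on each edge, and a rational *tie probability* $p_T^v$ at each node. It is *undirected* if every edge has a reverse edge of the same probability.

At time 0, the seeds adopt their campaigns $M$ and $T$. A node activated at time $t$ makes one attempt on each inactive out-neighbor at time $t+1$, and succeeds with the probability of the edge. A node reached by one campaign adopts it. A node $v$ reached by both at once adopts $T$ with probability $p_T^v$, and $M$ otherwise. Adoption is permanent.

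The *cascade* $\omega$ records the adopted campaigns and the edges of all successful attempts, including attempts that lost a tie. We regard all edge and tie coins as drawn in advance.

### 2.2 Mitigation Contribution

Let $R_\omega$ be the set of non-seed nodes reachable from $S_M$ along edges of $\omega$. Let $M_\omega(v)$ be the set of truth seeds that reach $v$ along edges of $\omega$ whose tails are $T$-active. The reward $\rho_\omega^v$ is $1$ if $v$ adopts $T$. It is a fixed rational $\Lambda\in[0,1)$ if $v$ adopts $M$ after a tie, and $0$ otherwise. The contribution of $s\in S_T$, as defined in [1], is

$$\sigma_\omega(s)=\sum_{v\in R_\omega:\ s\in M_\omega(v)}\frac{\rho^v_\omega}{|M_\omega(v)|}\ \in[0,n]. \tag{1}$$

### 2.3 Circuit Inference and Inversion

Our circuits have gates of fan-in one or two, and every node has fan-out at most two. Some gates are designated as outputs. The inputs are independent bits, each equal to 1 with probability $1/2$ or $1/4$. An *XOR circuit* has only XOR and identity gates.

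*Circuit inference* is the following task. Given $C$, $\epsilon$ and $y=C(x)$ for a random input $x$, estimate

$$\beta_C(y)=\Pr[x_1=1\mid C(x)=y]$$

with expected absolute error at most $\epsilon$, in time $\mathrm{poly}(|C|,1/\epsilon)$.

We say that *circuits are invertible on average* if one randomized polynomial-time algorithm, given any circuit $C$ and the value $C(x)$ for uniform $x$, finds a preimage with probability at least $1/2$. This is the statement that auxiliary-input one-way functions do not exist [13]. It is false if ordinary one-way functions exist.

We use the following result of Yao [14] and Impagliazzo and Luby [12], in its auxiliary-input form [13].

**Lemma 2.1.** *Suppose circuits are invertible on average. Then there is an algorithm that, given $C$, $\xi$ and $C(x)$ for uniform $x$, runs in time $\mathrm{poly}(|C|,1/\xi)$ and outputs $x'$ such that $(x',C(x))$ is within total variation distance $\xi$ of $(x,C(x))$.*

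The *LPN assumption* [15] concerns independent samples $(a,\langle a,z\rangle\oplus e)$, where $a\in\{0,1\}^N$ is uniform and $\Pr[e=1]=1/4$. It states that no $\mathrm{poly}(N)$-time algorithm recovers a uniform secret $z$ from such samples with probability $2/3$ for all large $N$.

### 2.4 Problem Definition

**Problem statement.** Let $\mathcal O$ list the final status of every node: $T$-active, $M$-active or inactive. Given a network and $\mathcal O$, the *status-only MCA* problem asks for $\mu_s(\mathcal O)=\mathbb E[\sigma_\omega(s)\mid\mathcal O]$ for every $s\in S_T$.

An algorithm has *error $a$ and confidence $q$* on a network if, with probability at least $q$, all its estimates are within $a$ of the values $\mu_s(\mathcal O)$. This probability is over both the diffusion and the algorithm's coins. A *typical-case scheme* achieves error $\epsilon$ and confidence $1-\delta$ in time polynomial in the input size, $1/\epsilon$ and $1/\delta$.

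**Definition 2.2 (Punctual Network).** A network is *punctual* if its edge probabilities lie in $\{1/2,1\}$, its tie probabilities lie in $\{0,1\}$, and in every cascade each node $v$ is activated at time $d(v)$ or $d(v)+1$. Here $d(v)$ is the graph distance from $S_M\cup S_T$ to $v$.

**Remark.** With exact timestamps, averaging samples from the VG-Sampling algorithm of [1] gives a scheme for every network. In a punctual network, $\mathcal O$ falls short of that observation by at most one bit per user.

## 3 Status-Private Encoding

We first state what our networks should achieve.

**Definition 3.1 (Encoding).** Consider a network with $n_0$ *core* nodes, $n-n_0$ *audience* nodes and a truth seed $s_1$. It is a *$(\xi,\pi)$-encoding* of a circuit $C$ if there are events $\mathcal H,\mathcal U$, random variables $x,\Theta$ and a function $h$ with the following properties.

- **(E1)** The event $\mathcal H$ is determined by $\mathcal O$. Moreover, $\Pr[\mathcal H\cap\mathcal U]\ge\pi$ and $\Pr[\neg\,\mathcal U\mid\mathcal H]\le\xi$.
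- **(E2)** Conditioned on $\mathcal H\cap\mathcal U$, the variable $x$ has the input distribution of $C$, and $\Theta$ is independent of $x$. On this event, $\mathcal O=h(\Theta,C(x))$, and $\mathcal O$ determines $C(x)$.
- **(E3)** On $\mathcal H\cap\mathcal U$, we have $|\sigma_\omega(s_1)/n-x_1|\le n_0/n$.
- **(E4)** The function $h$ is computable in polynomial time. So are $\mathcal H$, $\mathcal U$ and $\Theta$, given the coins of the diffusion.

### 3.1 Motivation and General Idea

We begin with a protocol that does not mention diffusion. Every node $g$ of $C$ holds an independent *register*, which is a uniform string of $4\lambda$ bits. From disjoint parts of this string we read the following data.

- A bit $r_g$. For a gate, it is uniform. For an input node, it is the input bit, obtained as one bit of the string or as the AND of two.
- For each outgoing wire $e$, shares $r_{e,1},\dots,r_{e,\lambda}$, uniform subject to their XOR being $r_g$.
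- For each incoming wire $e$, uniform bits $a_{e,1},\dots,a_{e,\lambda}$, whose XOR we call $a_e$.

The input registers define $x$. Let $x_g$ be the value of node $g$ on this input. The protocol publishes three things:

1. for every wire $e$ and index $j$, the symbol $f_{e,j}$, which is the common value of $r_{e,j}$ and $a_{e,j}$ if they agree, and $*$ otherwise;
2. for every gate $g$, the *mask* $\phi_g=r_g\oplus x_g$ (input nodes have $\phi_g=0$);
3. for every output gate $g$, the bit $r_g$.

Items 2 and 3 together reveal $C(x)$. The symbols $f$ are useful because they can be read from ORs of hidden events. The masks can be computed locally, as follows.

For a wire $e$ leaving $u$, let $\alpha_e$ be the XOR of $\phi_u$ with the parity of the number of stars on $e$. This parity equals $r_u\oplus a_e$, so $a_e\oplus\alpha_e=x_u$. Hence a gate $g$ with operation $\mathrm{op}_g$ satisfies

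$$\phi_g=r_g\oplus \mathrm{op}_g\big((a_e\oplus\alpha_e)_{e\text{ into }g}\big). \tag{2}$$

Thus $\phi_g$ is a function of the register of $g$ alone, and earlier public values select that function.

**Lemma 3.2.** *Let $\mathcal G$ be the event that every wire carries at least one star. The indicators of stars are independent fair bits, independent of $x$. Conditioned on $\mathcal G$, the pair $(f,\phi)$ is independent of $x$.*

*Proof.* Condition on all the bits $r_g$, which determine $x$ and $\phi$. The differences $r_{e,j}\oplus a_{e,j}$ are independent fair bits, and they are independent of the shares $r_{e,j}$. Fix differences that satisfy $\mathcal G$. On each wire, $f$ then discloses a proper subset of the shares, and such a subset is uniform whatever the value of their XOR.

So, given $\mathcal G$, the symbols $f$ are independent of all the $r_g$. Finally, given $x$, the bits $r_g$ of the gates are independent and uniform. The same is then true of their masks. □

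**Example 3.3.** Take $\lambda=2$ and a wire $e$ leaving $u$. The symbols $(1,*)$ show that $r_u\ne a_e$ and leave $r_u$ hidden. The symbols $(1,0)$ expose $r_u=1$. Such an exposure has probability $2^{-\lambda}$.

### 3.2 Detailed Implementation

We give three constructions. Construction I handles all circuits. Constructions II and III handle XOR circuits, using a common tie probability $p_T\in(0,1]$.

In II and III, we first subdivide every wire with an identity gate. The new gates are *$M$-side* and the original nodes are *$T$-side*. In I, all nodes are $T$-side.

Let $c$ be the number of nodes plus wires of the resulting circuit, and let $\xi\in(0,1/2]$. We choose the parameters as follows:

- $\lambda$ is the least positive integer with $2^\lambda\ge 4c(c\lambda+1)/\xi$, and $D=2^{4\lambda}$;
- $\eta$ is the largest power of $1/2$ with $\eta\le \xi/(4cD(c\lambda+1))$;
- $k=8c^2/\eta^2$.

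Then $D$, $1/\eta$ and $k$ are polynomial in $c/\xi$. Table 2 gives the remaining parameters.

Table 2. Parameters of the constructions

| | I | II | III |
|---|---|---|---|
| chain length $\ell$ | 1 | 1 | least $\ell\ge1$ with $2(1-p_T)^\ell\le\xi/4$ |
| lag $L$ | 1 | 5 | $k$ |
| number $k_1$ of trials for input $x_1$ | 1 | 1 | $k$ |

A *link* of length $d$ is a directed path of $d$ edges of probability 1 through new nodes. These interior nodes copy the campaign of the link's first node. Unless stated otherwise, edges have probability 1, and tie probabilities are 1 in I and $p_T$ in II and III.

**Sources.** The seeds are $S_M=\{s_M\}$ and $S_T=\{s_0,s_1\}$. For $b\in\{0,1\}$, create a path $s_M\to w_{b,1}\to\dots\to w_{b,\ell}$, and add a link of length $j$ from $s_b$ to $w_{b,j}$. Put $q_b=w_{b,\ell}$. Let $q_M$ be the end of a link of length $\ell$ from $s_M$.

The three *sources* $q_0,q_1,q_M$ are activated at time $\ell$. The node $q_b$ is always reachable from $s_M$ in the cascade. It adopts $T$ unless $T$ loses all $\ell$ ties, and then $M_\omega(q_b)=\{s_b\}$. When describing campaigns below, we assume that $q_0$ and $q_1$ adopt $T$. Activation times do not depend on this assumption.

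**Signals.** A *signal* is a node with a fixed campaign and a nominal time $\tau$. It is activated either at time $\tau$ (*on*) or at time $\tau+L$ (*off*). Its status therefore says nothing about whether it is on. Sources are signals that are always on. We build further signals in two ways.

- *Thinning.* Given a signal $u$ descending from source $q$, create a node $w$ with $\tau(w)=\tau(u)+1$. Add an edge $u\to w$ of probability $\theta$, and a link from $q$ that arrives at time $\tau(w)+L$. Then $w$ is on exactly when $u$ is on and the new edge is live.
- *OR.* Given signals with the same campaign and the same nominal time, join them by edges to a new node. The new node is a signal, and it is on exactly when one of them is on.

A *primary signal* is on with probability $\eta$. In I, we obtain it by thinning a source $\log_2(1/\eta)$ times with $\theta=1/2$. In II and III, we thin once with $\theta=\eta$. Distinct primary signals use distinct edges, so they are independent.

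**Registers.** Every circuit node has $k$ *trials*, except that the input $x_1$ has $k_1$. A trial consists of $D$ primary signals, one for each register value. A value is *hit* if its signal is on, and a trial is *nonempty* if some value is hit.

The first nonempty trial of a register is its *selected* trial. If that trial has exactly one hit, this hit is the value of the register.

The $M$-side registers descend from $q_M$. In the register of $x_1$, the signals of values with $x_1=b$ descend from $q_b$. All other $T$-side signals descend from $q_0$.

We write $[g,i,A]$ for the OR of the primary signals in trial $i$ of $g$ whose values lie in $A$. We write $[g,{<}i]$ for the OR of all primary signals in the earlier trials of $g$. A disjunction of such expressions is built as a single OR of primary signals, so all of them have the same nominal time. An empty OR is omitted.

**Audience.** Create a *hub*. For each $i\le k_1$ and $b\in\{0,1\}$, join the signal "trial $i$ of input $x_1$ hits a value with $x_1=b$" to the hub by a link of length $i$. The audience consists of any desired number of leaves, each with one edge from the hub. All other nodes form the core.

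**Publishing in Construction I.** A *bit* is a node with a fixed activation time, read as 1 if it adopts $T$. The sources supply the constants. Using links to align arrival times, we obtain three kinds of gates.

- A node fed simultaneously by several bits, with tie probability 1, computes their OR.
- The same node with tie probability 0 computes their AND.
- A *test* $\mathrm{Test}(z,e)$ has tie probability 1. It is fed by a bit $e$ and by a truth signal $z$, which arrives together with $e$ if on and one round later if off. The test is a bit of value $[z\text{ is on}]\vee e$. In particular, it discloses nothing about $z$ when $e=1$.

For negation we use Berkowitz's identity [16]. If the bits $y_1,\dots,y_m$ have sum exactly $w$, then

$$\neg y_i=\Big[\textstyle\sum_{j\ne i}y_j\ge w\Big]. \tag{3}$$

The right side has a monotone circuit of polynomial size. Once some bits and their negations are available, De Morgan's laws let us evaluate any Boolean circuit on them, together with its negation. The network has four phases.

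*Phase 1 (selection).* For every trial, a test with $e=0$ computes the bit $N_{g,i}$, which says that the trial is nonempty. The sum of these bits over the registers other than $x_1$ is binomial. Let $w_1$ be a mode of this distribution. Apply (3) with $w=w_1$, and compute the bits $\mathrm{sel}_{g,i}$, which say that trial $i$ of $g$ is selected. For $x_1$, use the constant 1.

*Phase 2 (symbols).* For every wire $e$ from $u$ to $g$, index $j$, value $b\in\{0,1\}$ and pair of trials $i,i'$, create

$$\mathrm{Test}\Big([u,i,\{r_{e,j}=b\}]\vee[g,i',\{a_{e,j}=b\}],\ \ \neg(\mathrm{sel}_{u,i}\wedge\mathrm{sel}_{g,i'})\Big).$$

Let $F_{e,j,b}$ be the AND of these tests over $i,i'$. When the selection bits are correct and each selected trial has one hit,

$$F_{e,j,b}=[\,r_{e,j}=b\ \text{ or }\ a_{e,j}=b\,].$$

The pair $(F_{e,j,0},F_{e,j,1})$ then encodes $f_{e,j}$, and equals $(1,1)$ exactly at a star. Let $W$ be the number of wires. Apply (3) to all the bits $F$, with $w_2=W\lambda+\lfloor W\lambda/2\rfloor$.

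*Phase 3 (masks).* Process the gates $g$ in topological order. Compute $\alpha=(\alpha_e)_{e\text{ into }g}$ and its negations from the bits $F$ and the earlier masks. For each possible vector $\alpha'$ and each $b\in\{0,1\}$, let $A_{\alpha',b}$ be the set of register values for which the right side of (2), evaluated at $\alpha'$, equals $b$. For every trial $i$, create

$$\mathrm{Test}\big([g,i,A_{\alpha',b}],\ \neg(\mathrm{sel}_{g,i}\wedge[\alpha=\alpha'])\big).$$

The AND of these tests over $i$ and $\alpha'$ is $[\phi_g=b]$. We obtain it for both values of $b$, so this phase needs no further use of (3).

*Phase 4 (outputs).* For every output gate $g$ and trial $i$, create $\mathrm{Test}([g,i,\{r_g=1\}],\neg\mathrm{sel}_{g,i})$.

**Publishing in Constructions II and III.** A *list node* is fed by at most five signals of equal nominal time, with the $j$-th signal joined by a link of length $j$. The last signal is always on. Since $L\ge5$, any signal that is off arrives after the last one. The node therefore adopts, without a tie, the campaign of the first signal that is on.

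To read whether the value of a register $g$ lies in a set $A$, create one list node for each trial $i$. Its first signal is $[g,{<}i]\vee[g,i,A]$. Its second is an always-on signal of the opposite campaign. Before the selected trial, the node adopts the opposite campaign. After it, the node adopts the campaign of $g$. At the selected trial, it reports membership in $A$.

We use this reading with $A$ equal to all values, which reveals the selected trial. We also use it to read $r_g$ at each output gate, and to read

$$\psi_g=r_g\oplus\bigoplus_{e\text{ into }g}a_e$$

at every gate. For XOR and identity gates, (2) becomes $\phi_g=\psi_g\oplus\bigoplus_e\alpha_e$. Given $f$, the families $\psi$ and $\phi$ thus determine each other.

It remains to publish $f$. Every wire joins a $T$-side register $u$ to an $M$-side register $g$, in one direction or the other. For sets of values $A,B$ and trials $i,i'$, define a *rectangle node* by the following list.

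| Position | Campaign | Signal |
|---|---|---|
| 1 | $T$ | $[u,{<}i]$ |
| 2 | $M$ | $[g,{<}i']\vee[g,i',\text{complement of }B]$ |
| 3 | $T$ | $[u,i,A]$ |
| 4 | $M$ | $[g,i',\text{all values}]$ |
| 5 | $T$ | always on |

**Lemma 3.4.** *Suppose that the selected trials of $u$ and $g$ are $i_*$ and $i'_*$, and that each has exactly one hit. If $(i,i')\ne(i_*,i'_*)$, the status of the rectangle node depends only on these four indices. If $(i,i')=(i_*,i'_*)$, the node adopts $T$ exactly when the value of $u$ lies in $A$ and the value of $g$ lies in $B$.*

*Proof.* If $i>i_*$, signal 1 is on and the node adopts $T$. Now let $i\le i_*$, so that signal 1 is off.

- If $i'>i'_*$, signal 2 is on and the node adopts $M$.
- If $i'<i'_*$, signals 2 and 4 are off and the node adopts $T$.
- If $i'=i'_*$, signal 4 is on. The node then adopts $T$ exactly when signal 2 is off and signal 3 is on. This is impossible for $i<i_*$, and it is the stated condition for $i=i_*$. □

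For every wire $e$, index $j$, value $b$ and pair of trials, create the rectangle node in which $A$ and $B$ require the respective $j$-th bits on $e$ to equal $b$. At the selected trials, the two nodes for $b=0,1$ encode $f_{e,j}$. Both adopt $M$ exactly at a star.

### 3.3 Theoretical Analysis

**Theorem 3.5.** *Fix a rational $p_T\in(0,1]$. Each construction gives a $(\xi,\pi)$-encoding with one misinformation seed and two truth seeds. The core is built in time $\mathrm{poly}(|C|,1/\xi)$. The bound $\pi\ge1/\mathrm{poly}(|C|,1/\xi)$ is explicit and does not depend on the audience size. Moreover:*

1. *Construction I applies to every circuit. Its network is acyclic and punctual. It remains a punctual encoding when all edges are made undirected.*
2. *Construction II applies to XOR circuits. Its network is acyclic, has common tie probability $p_T$, and activates every node within 11 rounds.*
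3. *Construction III applies to XOR circuits. Its network is acyclic, has common tie probability $p_T$, and has $\pi=1-\xi$.*

*Proof.* **The events.** Let $\Pi$ record the campaigns of the chain nodes $w_{b,j}$ and the set of nonempty trials.

- The event $\mathcal H_1$ says that $q_0,q_1$ adopt $T$ and that every register has a nonempty trial. In I, it also requires the sum in Phase 1 to equal $w_1$.
- The event $\mathcal H_2$ says that the nodes encoding the symbols show a star on every wire. In I, it also requires the bits $F$ to have sum $w_2$.
- The event $\mathcal U$ says that every register has a selected trial with exactly one hit.

Put $\mathcal H=\mathcal H_1\cap\mathcal H_2$. This event can be read from $\mathcal O$, and $\mathcal H_1$ is also determined by $\Pi$.

**Proof of (E1).** We have $e^{\eta k}\ge(\eta k)^2/2=4c^2k$. So the probability that some register with $k$ trials has no nonempty trial is at most $1/(4ck)$.

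In I, the binomial variable has at most $ck$ possible values, so its mode has probability at least $1/(ck)$. The single trial of $x_1$ is independently nonempty with probability at least $\eta$. This gives $\Pr[\mathcal H_1]\ge\eta/(2ck)$. Similarly, $\Pr[\mathcal H_1]\ge p_T^2\eta/2$ in II, and $\Pr[\mathcal H_1]\ge1-\xi/2$ in III.

Fix a value of $\Pi$ satisfying $\mathcal H_1$. The trials remain independent. Given the position of the first hit in a nonempty trial, a second hit has probability at most $D\eta$. Therefore

$$\Pr[\neg\,\mathcal U\mid\Pi]\le cD\eta\le\frac{\xi}{4(c\lambda+1)}. \tag{4}$$

Given $\Pi$ and $\mathcal U$, the register values are independent and uniform by symmetry. The selection bits of Construction I are correct on $\mathcal H_1$, so in all constructions the symbol nodes encode $f$. By Lemma 3.2, the event $\mathcal G$ fails with probability at most $c2^{-\lambda}\le\xi/(4(c\lambda+1))$.

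In I, the sum of the bits $F$ is $W\lambda$ plus the number of stars. It equals $w_2$ with probability at least $1/(c\lambda+1)$. In every construction, then,

$$\Pr[\mathcal H_2\mid\Pi,\mathcal U]\ge\frac1{2(c\lambda+1)}. \tag{5}$$

Since (4) is at most $1/2$, we get

$$\Pr[\mathcal H\cap\mathcal U]\ge\frac{\Pr[\mathcal H_1]}{4(c\lambda+1)},\qquad \Pr[\mathcal H\setminus\mathcal U]\le\frac{\xi\Pr[\mathcal H_1]}{4(c\lambda+1)}.$$

These bounds prove (E1). In III, the three failure probabilities are at most $\xi/2$, $\xi/4$ and $\xi/4$, so we may take $\pi=1-\xi$.

**Proof of (E2) and (E4).** Let $x$ be given by the input registers, and put $\Theta=(\Pi,f,\phi)$. Given $\Pi$ and $\mathcal U$, the event $\mathcal H_2$ depends only on the positions of the stars and implies $\mathcal G$. Lemma 3.2 now shows that, conditioned on $\mathcal H\cap\mathcal U$, the input $x$ has its prior distribution and is independent of $\Theta$.

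On this event, all signals have fixed campaigns, and so do the hub and the audience. Interior nodes of links copy their first node.

In I, both uses of (3) are valid. By induction through the phases, every test after Phase 1 either has control bit 1 or reports a function of $f$, of $\phi$, or of an output bit $r_g$. Every other bit is a function of Phase 1 and these tests. In II and III, the description of the list nodes and Lemma 3.4 give the corresponding conclusion.

For an output gate, $r_g=\phi_g\oplus x_g$. Hence $\mathcal O$ is an efficiently computable function of $\Theta$ and $C(x)$. The statuses also reveal $r_g$ and $\phi_g$, so they determine $C(x)$. The remaining claims of (E4) are immediate.

**Proof of (E3).** Since $L\ge k_1$, every signal that is off reaches the hub later than any signal that is on. On $\mathcal H\cap\mathcal U$, the first arrival thus comes from the unique hit in the selected trial of $x_1$. That signal descends from $q_{x_1}$ alone.

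Every audience node consequently adopts $T$, belongs to $R_\omega$, and has $M_\omega=\{s_{x_1}\}$. The audience contributes $(n-n_0)x_1$ to $\sigma_\omega(s_1)$. The core contributes between $0$ and $n_0$.

**Structure.** All three networks are acyclic by construction.

In I, give the interior nodes of each link consecutive nominal times. Every node $v$ is then activated at time $\tau(v)$ or $\tau(v)+1$. Every edge increases $\tau$ by one, except the last edge of a link used for thinning. Such an edge has equal nominal times at its ends, and its tail is always activated at its nominal time. Every non-seed node has an incoming edge that increases $\tau$. So $\tau$ is the distance from the seeds, and the network is punctual.

The same description shows that the tail of every edge is activated no later than its head. Adding reverse edges therefore creates no new attempt and changes no cascade. It changes no distance either.

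In II, the sources are activated at time 1, the primary signals by time 7, and their ORs by time 8. The interior nodes of list links are activated by time 11, since position 5 is always on. All other nodes are activated by time 10. □

**Remark.** One may instead define $R_\omega$ by reachability along all live edges. The proof is unchanged, because it uses only that the audience belongs to $R_\omega$.

## 4 Complexity of Status-Only Allocation

### 4.1 The Circuit-App Algorithm

We now turn an allocation algorithm into a circuit inference algorithm. The first step relates contributions to posterior probabilities.

**Lemma 4.1.** *In a $(\xi,\pi)$-encoding of $C$ with $\xi\le1/2$,*

$$\mathbb E\Big[\,\big|\mu_{s_1}(\mathcal O)/n-\beta_C(C(x))\big|\ \Big|\ \mathcal H\cap\mathcal U\Big]\le2\xi+n_0/n.$$

*Proof.* Put $Z=\sigma_\omega(s_1)/n\in[0,1]$. Write $\mathbb E_0$ for expectation conditioned on $\mathcal H\cap\mathcal U$. By (E2), $\mathbb E_0[x_1\mid\mathcal O]=\beta_C(C(x))$. By (E3), $\mathbb E_0[Z\mid\mathcal O]$ is within $n_0/n$ of this value.

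For an observation satisfying $\mathcal H$, the quantities $\mathbb E[Z\mid\mathcal O]$ and $\mathbb E_0[Z\mid\mathcal O]$ differ by at most $\kappa=\Pr[\neg\,\mathcal U\mid\mathcal O]$. Finally,

$$\mathbb E_0[\kappa]\le\frac{\mathbb E[\kappa\mid\mathcal H]}{\Pr[\mathcal U\mid\mathcal H]}\le\frac{\xi}{1-\xi}\le2\xi.\qquad\square$$

An algorithm with confidence $2/3$ might always fail on the rare event $\mathcal H$. Following Yao [14], we prevent this by planting the observation among many independent copies.

**Lemma 4.2.** *Suppose an algorithm succeeds with probability at least $2/3$ on $J$ independent observations of one network. Let $q(o)$ be its success probability when $o$ is placed in a uniformly random position and the other observations are fresh. Then $\Pr[q(\mathcal O)<3/5]\le57/J$.*

*Proof.* Let $B=\{o:q(o)<3/5\}$ and $b=\Pr[\mathcal O\in B]$. Let $X$ count the positions whose observations lie in $B$, and let $I$ indicate success. The definition of $q$ gives $\mathbb E[XI]\le\frac35Jb$.

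Since $\mathrm{Var}\,X\le Jb$ and $\mathrm{Var}\,I\le1/4$, the Cauchy–Schwarz inequality gives $\mathbb E[XI]\ge\frac23Jb-\frac12\sqrt{Jb}$. Hence $\sqrt{Jb}\le15/2$. □

Let $\mathcal A$ be an algorithm with error $n^{1-\gamma}$ and confidence $2/3$. Algorithm 1 uses it to solve circuit inference.

**Algorithm 1: Circuit-App**

*Input:* a circuit $C$, a value $y$, and $\epsilon\in(0,1)$. *Output:* an estimate of $\beta_C(y)$.

1. Set $\xi=\epsilon/7$. Build the core of a $(\xi,\pi)$-encoding of $C$, and set $J=\lceil57/(\xi\pi)\rceil$.
2. Add an audience so that the total size $n_1$ satisfies $n_1\ge n_0/\xi$ and $(Jn_1)^{1-\gamma}\le\xi n_1$.
3. Simulate the network until $\mathcal H\cap\mathcal U$ occurs, returning 0 after $\lceil1/(\xi\pi)\rceil$ failures. Keep $\Theta$ from the successful run, and set $o=h(\Theta,y)$.
4. Form $J$ disjoint copies of the network. Give a random copy the observation $o$, simulate the other copies, and run $\mathcal A$. Record its estimate for $s_1$ in the chosen copy.
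5. Repeat step 4 independently $O(\log(1/\xi))$ times. Return the median divided by $n_1$, clipped to $[0,1]$.

**Lemma 4.3.** *Fix $\gamma\in(0,1)$. Suppose a polynomial-time algorithm has error $n^{1-\gamma}$ and confidence $2/3$ on disjoint unions of the networks of Construction I. Then circuit inference is solvable for all circuits. A typical-case scheme for single networks of Construction I gives the same conclusion. With Construction II in place of I, the conclusion holds for XOR circuits.*

*Proof.* For fixed $\gamma$, step 2 needs only a polynomial audience, so Algorithm 1 runs in polynomial time. Step 3 gives up with probability at most $\xi$. Otherwise, by (E2), the pair $(o,y)$ has the distribution of $(\mathcal O,C(x))$ conditioned on $\mathcal H\cap\mathcal U$.

This conditioning increases probabilities by a factor of at most $1/\pi$. By Lemma 4.2, we therefore have $q(o)\ge3/5$ except with probability $\xi$.

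The copies are independent, so a seed's expected contribution depends only on the observation of its own copy. When $q(o)\ge3/5$, the median is within $\xi n_1$ of $\mu_{s_1}(o)$ except with probability $\xi$. Lemma 4.1 adds an expected error of at most $3\xi$. The total expected error is at most $7\xi$.

Given a typical-case scheme, replace steps 4 and 5 by one call on a single copy, with error 1 and confidence $1-\xi\pi$. This call fails with conditional probability at most $\xi$, and the same bound follows. □

### 4.2 Theoretical Analysis

**Theorem 4.4.** *Fix $\gamma\in(0,1)$. Let $\mathcal P$ be either the class of acyclic punctual networks or the class of undirected punctual networks. The following statements are equivalent.*

- *(a) Circuits are invertible on average.*
- *(b) Status-only MCA has a typical-case scheme on all networks.*
- *(c) It has a typical-case scheme on the networks in $\mathcal P$ with one misinformation seed and two truth seeds.*
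- *(d) Some polynomial-time algorithm has error $n^{1-\gamma}$ and confidence $2/3$ on all networks in $\mathcal P$.*

*In particular, all four statements are false if one-way functions exist.*

*Proof.* Clearly (b) implies (c) and (d).

*(c) or (d) implies (a).* The class $\mathcal P$ is closed under disjoint unions. By Theorem 3.5 and Lemma 4.3, either statement solves circuit inference.

Let $C$ have $N$ uniform inputs, and let $y=C(x)$. We sample a preimage one bit at a time. For bit $i$, apply circuit inference with $\epsilon=1/(2N)$ to the circuit $x\mapsto(C(x),x_1,\dots,x_{i-1})$, treating $x_i$ as its first input. Supply $y$ and the bits chosen so far, and set the next bit to 1 with the estimated probability.

Couple this procedure with the exact conditional sampler. The probability that they first disagree at bit $i$ is at most the expected estimation error under the true distribution, which is at most $1/(2N)$. The procedure therefore finds a preimage with probability at least $1/2$.

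*(a) implies (b).* Round all probabilities to dyadic numbers so that the distribution of the cascade changes by at most $\xi$ in total variation. A circuit of polynomial size then maps uniform bits to $\mathcal O$. Apply Lemma 2.1 to this circuit, and compute the cascade from the returned preimage.

On average over $\mathcal O$, the resulting distribution is within $O(\xi)$ of the true posterior. Draw $m=O(n^2\epsilon^{-2}\log(n/\delta))$ independent samples, and average the contributions (1). For exact posterior samples, Hoeffding's inequality gives error $\epsilon$ for all seeds with probability $1-\delta/2$. The approximate samples add $O(m\xi)$ to the failure probability. Choosing $\xi$ as a small multiple of $\delta/m$ proves (b). □

The control circuit of Construction I needs both kinds of deterministic tie-breaking. Our second theorem covers a common tie probability, including the fair coin that [1] uses by default.

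**Theorem 4.5.** *Assume LPN. Fix a rational $p_T\in(0,1]$ and $\gamma\in(0,1/2)$. Consider acyclic networks in which every tie probability equals $p_T$. No polynomial-time algorithm achieves either of the following:*

- *(a) error $n^{1-\gamma}$ and confidence $2/3$ on all such networks whose cascades end within 11 rounds;*
- *(b) error $(1/2-\gamma)n$ and confidence $1/2+\gamma$ on all such networks with one misinformation seed and two truth seeds.*

The error in (b) is best possible, since the constant estimate $n/2$ always has error at most $n/2$.

*Proof.* Let $A$ be a uniform $100N\times N$ binary matrix. Let $C_A(z,e)=Az\oplus e$, where $z$ is uniform and each bit of $e$ equals 1 with probability $1/4$. This is an XOR circuit with first input $z_1$. Write $y$ for its output and $\beta=\beta_{C_A}(y)$.

We first check that $(A,y)$ almost always determines $z_1$. By Hoeffding's inequality, the true secret violates at least $3/8$ of the equations with probability at most $e^{-3N}$. Each other vector violates at most $3/8$ of them with probability at most $e^{-3N}$. A union bound shows that exhaustive decoding errs with probability $2^{-\Omega(N)}$. Thus

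$$\mathbb E|\beta-z_1|=2\,\mathbb E[\beta(1-\beta)]\le2\,\mathbb E[\min(\beta,1-\beta)]=2^{-\Omega(N)}. \tag{6}$$

Suppose an algorithm achieves (a). Lemma 4.3 for Construction II estimates $\beta$ with expected error $1/10$. By (6) and Markov's inequality, rounding this estimate predicts $z_1$ with probability at least $3/4$ for large $N$.

Suppose an algorithm achieves (b). Use Construction III with $\xi=\gamma^2/20$ and $n\ge n_0/\xi$. Generate $o$ as in step 3 of Algorithm 1, and run the algorithm on $o$. Predict $z_1=1$ if its estimate for $s_1$ is at least $n/2$.

Since $\pi=1-\xi$, the estimate is within $(1/2-\gamma)n$ of $\mu_{s_1}(o)$ with probability at least $1/2+\gamma-2\xi$. By Lemma 4.1, (6) and Markov's inequality,

$$\Pr\big[\,|\mu_{s_1}(o)/n-z_1|\ge\gamma\,\big]\le3\gamma/20+o(1).$$

The prediction is therefore correct with probability at least $1/2+\gamma/2$ for large $N$.

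In both cases we can predict $z_1$ with constant advantage. To recover bit $i$ of an LPN secret, draw $100N$ fresh samples and swap columns 1 and $i$. Add $Az'$ to the labels for a fresh uniform $z'$, run the predictor, and XOR its answer with $z'_1$. For a fixed secret, these trials are independent and have constant advantage. Majorities of $O(\log N)$ trials recover all the bits with probability at least $2/3$, contradicting LPN. □

**Remark.** Averaging posterior samples estimates contributions. Under the respective assumptions, the two theorems therefore also rule out efficient, accurate sampling of cascades from typical statuses.

## 5 Related Work

*Contribution analysis.* Zhu et al. [3] studied contributions given the result of a single campaign, and Wang et al. [1] extended the question to competition. Shen et al. [4] give algorithms and #P-hardness results for Shapley attribution before any result is observed. These works do not address the typical-case complexity of conditioning two campaigns on their final statuses.

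*Inference from snapshots.* For one campaign, conditioning on the final active set is a network reliability problem. Guo and Jerrum [5] solved it on bidirected graphs. Chen and Liu [6, Corollary C.12] recently gave an approximation scheme on all directed graphs, which yields a sampler by self-reducibility. Theorem 4.4 shows that neither result extends to two campaigns if one-way functions exist.

Askalidis et al. [7] and Qiu et al. [8] prove worst-case hardness for other snapshot problems, as do Dagum and Luby [10] for Bayesian networks. Khan et al. [9] develop message passing for interacting cascades. Gupta et al. [11] derive hardness of posterior sampling from one-way functions for generative diffusion models. There the internal computation is hidden from the observer, whereas here every node's status is public.

*Techniques.* Several of our ingredients are borrowed. Evaluating gates on masked values follows Beaver [18] and measurement-based computation [19]. Protecting a comparison that fails by disclosure with XOR shares is the classical analogue of parity encoding in linear optics [20]. Local encodings of noisy linear maps appear in [21], and computing with arrival times is known as race logic [22]. Goldreich and Izsak [17] used Hamming slices to obtain monotone one-way functions, whose internal wires are not published. What is new here is the realization of a private computation by competitive diffusion with all statuses exposed, and the resulting characterization.

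## 6 Conclusion and Future Work

With exact timestamps, or with a single campaign, the posterior of a cascade can be sampled efficiently. With two campaigns and statuses alone, estimating contributions on typical observations is equivalent to inverting circuits on average. If one-way functions exist, any efficient method that computes these contributions on all networks must use more than the statuses.

Two limitations remain. First, for a common tie probability our hardness rests on LPN, and we do not know whether an arbitrary one-way function suffices. Second, our networks are specially constructed. Status-only allocation may still be tractable on random graphs or under weak transmission, and identifying such conditions would be useful.
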